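\documentclass[reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{tikz}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\preceq}{\preccurlyeq}

\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\COR}{\mathsf{COR}}
\DeclareMathOperator{\tw}{\mathsf{tw}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Correlation polytopes in minor-closed classes]{A Short Proof of the Lower Bound for Correlation Polytopes in Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Aboulker, Fiorini, Huynh, Macchia and Seif that, in every proper minor-closed class, the correlation polytope of an $n$-vertex graph $G$ has extension complexity $2^{\Omega(\tw(G)+\log n)}$. Their construction with crossover and clause gadgets is replaced by one explicit sum of squares.
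\end{abstract}

\maketitle

\section{Introduction}

Throughout, graphs are finite, simple and nonempty, logarithms are in base $2$, and $[h]=\{1,\dots,h\}$. The \emph{correlation polytope} of a graph $G=(V,E)$ is
\[
\COR(G)\coloneqq\conv\bigl\{\,x\in\{0,1\}^{V\cup E} \bigm\vert x_{uv}=x_ux_v \text{ for all } uv\in E\,\bigr\}.
\]
Thus linear functions on $\COR(G)$ correspond to quadratic functions of binary variables that interact only along the edges of $G$.

An \emph{extension} of a polytope $P$ is a polytope that has $P$ as an affine image. The least number of facets of an extension is the \emph{extension complexity} $\xc(P)$. Fiorini, Massar, Pokutta, Tiwary and de Wolf~\cite{FMPTW15} proved that $\xc(\COR(K_h))$ is exponential in $h$. Kaibel and Weltge later gave an elementary proof of the following bound.

\begin{theorem}[{\cite[Theorem 1]{KW15}}]\label{thm:clique}
For every integer $h\geq1$, we have $\xc(\COR(K_h))\geq(3/2)^h$.
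\end{theorem}

To discuss other graphs, we recall some terminology. A graph $H$ is a \emph{minor} of $G$, written $H\preceq G$, if there are disjoint nonempty sets $S_w\subseteq V(G)$ for $w\in V(H)$, each inducing a connected subgraph, such that $G$ has an edge between $S_w$ and $S_{w'}$ whenever $ww'\in E(H)$. These are the \emph{branch sets}. A class of graphs is \emph{minor-closed} if it contains all minors of its members, and \emph{proper} if it omits some graph. The \emph{treewidth} $\tw(G)$ is the least $k$ such that $G$ is a subgraph of a chordal graph with no clique of size $k+2$. We write $G_{s,t}$ for the grid with $s$ rows and $t$ columns. Treewidth will enter only through the next theorem, which is due to Demaine and Hajiaghayi (see~\cite{KK12} for another proof).

\begin{theorem}[\cite{DH08}]\label{thm:gridminor}
For every graph $M$ there is a constant $\kappa>0$ such that, for every integer $t\geq1$, every graph with no $M$ minor and with treewidth at least $\kappa t$ has $G_{t,t}$ as a minor.
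\end{theorem}

Aboulker, Fiorini, Huynh, Macchia and Seif~\cite{AFHMS19} showed that $\xc(\COR(G))\leq2^{O(\tw(G)+\log n)}$ for all $n$-vertex graphs $G$. Their main result, which we reprove here, is a matching lower bound when a minor is excluded.

\begin{theorem}[{\cite[Theorem 3]{AFHMS19}}]\label{thm:main}
Let $\mathcal C$ be a proper minor-closed class. There is a constant $c>0$, depending only on $\mathcal C$, such that all $n$-vertex graphs $G\in\mathcal C$ satisfy
\[
\xc(\COR(G))\geq 2^{c(\tw(G)+\log n)}.
\]
\end{theorem}

As in~\cite{AFHMS19}, we take Theorems~\ref{thm:clique} and~\ref{thm:gridminor} as given. The problem is to connect them: one concerns complete graphs, while the other supplies only a grid, which has no $K_5$ minor. In~\cite{AFHMS19}, variables are carried along horizontal and vertical wires. Each crossing is replaced by a planar formula with $9$ variables and $18$ clauses, following Lichtenstein~\cite{Lichtenstein82}. Five replacement rules then turn the clauses into graphs and equations, and the resulting graph has to be found as a minor of a grid. Earlier, Avis and Tiwary~\cite{AT15} had used a $22$-vertex crossover gadget to obtain lower bounds for stable set polytopes of planar graphs.

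Our proof has no crossings, clauses or embedding step. We contract some vertical edges of the grid, write down one quadratic polynomial, and read off its zeros. This yields the following explicit statement, valid for every graph $G$.

\begin{theorem}\label{thm:face}
If $h\geq1$ and $G_{4h,2h+1}\preceq G$, then $\COR(K_h)$ is a linear image of a face of $\COR(G)$.
\end{theorem}

The idea is to store in the grid the table of pairwise parities of $h$ bits, since being such a table is a local condition. This is the parity encoding that Lechner, Hauke and Zoller~\cite{LHZ15} proposed for quantum annealing. Leib, Zoller and Lechner~\cite{LZL16} enforced it by planar pairwise interactions with auxiliary variables (see also~\cite{RBL16}), and our polynomial is a variant of their energy function. We pair a sum with a difference so that one product cancels, which lets the polynomial fit directly on the contracted grid. The final linear map is the usual covariance map between cut and correlation polytopes~\cite{DeSimone90}.

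\section{The lower bound}

We use two standard facts. Extension complexity does not increase under affine maps, since affine maps compose. Nor does it increase on passing to a face: the preimage of a face in an extension $Q$ is a face of $Q$, and so has at most as many facets as $Q$.

Consider real polynomials with a variable $y_w$ for each vertex $w$ of a graph $H$. We call such a polynomial \emph{quadratic on $H$} if it is a linear combination of the monomials $1$, $y_w$, $y_w^2$ for $w\in V(H)$ and $y_wy_{w'}$ for $ww'\in E(H)$. The following is a version of the usual argument for minor-monotonicity (compare~\cite{AFHMS19,AT15}).

\begin{observation}\label{obs:zeros}
Let $H\preceq G$, and let $f$ be nonnegative and quadratic on $H$. If $Z$ is the set of zeros of $f$ in $\{0,1\}^{V(H)}$, then $\conv(Z)$ is a linear image of a face of $\COR(G)$.
\end{observation}

\begin{proof}
Fix branch sets $S_w$ and vertices $a_w\in S_w$, and let $\pi(x)\coloneqq(x_{a_w})_{w\in V(H)}$. For each edge $aa'$ of $G$, the vertices of $\COR(G)$ satisfy $x_a+x_{a'}-2x_{aa'}=(x_a-x_{a'})^2\geq0$. Requiring equality for all edges inside branch sets therefore defines a face $F$. Its vertices are the vertices of $\COR(G)$ that are constant on each $S_w$, and $\pi$ maps them onto $\{0,1\}^{V(H)}$.

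Let $x$ be a vertex of $F$ and $y=\pi(x)$. Then $y_w^2=y_w=x_{a_w}$, and $y_wy_{w'}=x_e$ for any edge $e$ between $S_w$ and $S_{w'}$. Hence $f\circ\pi$ agrees with an affine function $g$ on the vertices of $F$. As $f\geq0$, the equation $g=0$ defines a face of $F$, and thus of $\COR(G)$. Its image under $\pi$ is $\conv(Z)$.
\end{proof}

We now describe the minor to which this will be applied. Number the columns of $G_{4h,2h+1}$ from $0$ to $2h$, and divide its rows into $h$ \emph{bands} of four consecutive rows, numbered $1,\dots,h$ from the top. For $i\in[h]$ and $0\leq j\leq h$, contract the four vertices of column $2j$ in band $i$ to a single vertex $z_{ij}$. Call the resulting graph $H$. For $i,j\in[h]$, name the four vertices of column $2j-1$ in band $i$, from top to bottom, $p_{ij},u_{ij},v_{ij},q_{ij}$. Each of them is adjacent to both $z_{i,j-1}$ and $z_{ij}$ (see Figure~\ref{fig:grid}).

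\begin{figure}[ht]\centering
\begin{tikzpicture}[x=1.6cm,y=-.62cm,line width=.6pt]
  \foreach \a in {1,2}{
    \foreach \b in {0,1,2}{
      \draw[black!20,line width=9pt,line cap=round] (2*\b,4*\a-3) -- (2*\b,4*\a);
      \node[right=3pt,font=\small] at (2*\b,4*\a-1.5) {$z_{\a\b}$};
    }
  }
  \foreach \y in {1,...,8}{\draw (0,\y) -- (4,\y);}
  \foreach \x in {0,...,4}{
    \draw (\x,1) -- (\x,8);
    \foreach \y in {1,...,8}{\node[circle,fill,inner sep=1.2pt] at (\x,\y) {};}
  }
  \foreach \a in {1,2}{
    \foreach \b in {1,2}{
      \foreach \lab/\off in {p/3,u/2,v/1,q/0}{
        \node[above right,inner sep=1.5pt,font=\small] at (2*\b-1,4*\a-\off) {$\lab_{\a\b}$};
      }
    }
  }
\end{tikzpicture}
\caption{The case $h=2$. Contracting the shaded paths gives $H$.}\label{fig:grid}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:face}]
We have $H\preceq G_{4h,2h+1}\preceq G$. Using the name of each vertex of $H$ also for its variable, let
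\begin{align*}
f\coloneqq{}&\sum_{i,j\in[h]}\Bigl[(z_{ij}+z_{i,j-1}-p_{ij}-2u_{ij})^2+(z_{ij}-z_{i,j-1}-q_{ij}+2v_{ij})^2\Bigr]\\
&+\sum_{i\in[h-1],\,j\in[h]}(q_{ij}-p_{i+1,j})^2+\sum_{i\in[h]}z_{ii}^2 .
\end{align*}
In each bracket, the terms $2z_{ij}z_{i,j-1}$ and $-2z_{ij}z_{i,j-1}$ cancel. Every other pair of distinct variables that share a square is an edge of $H$. So $f$ is nonnegative and quadratic on $H$.

We determine the set $Z$ of its $0/1$ zeros, writing $\oplus$ for addition modulo $2$. Each of $0,1,2$ equals $p+2u$ for a unique pair of bits $p,u$, and each of $-1,0,1$ equals $q-2v$ for a unique pair of bits $q,v$. Hence for every $0/1$ matrix $z=(z_{ij})$, exactly one $0/1$ choice of the remaining variables makes all the brackets vanish, and for this choice
\[
p_{ij}=q_{ij}=z_{i,j-1}\oplus z_{ij}.
\]
The second sum then vanishes if and only if, for each $j\in[h]$, the bit $z_{i,j-1}\oplus z_{ij}$ does not depend on $i$. By telescoping along the rows of $z$, this holds if and only if, for each $j\in[h]$, the bit $z_{i0}\oplus z_{ij}$ does not depend on $i$, that is, always equals $z_{j0}\oplus z_{jj}$. The third sum vanishes if and only if $z_{jj}=0$ for all $j\in[h]$. Therefore $z$ extends to a point of $Z$ if and only if
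\[
z_{ij}=z_{i0}\oplus z_{j0}\qquad\text{for all } i,j\in[h].
\]

Thus $Z$ has exactly one point for each $b\in\{0,1\}^h$, and at this point $z_{i0}=b_i$ and $z_{ij}=b_i+b_j-2b_ib_j$ for $i,j\in[h]$. The linear map given by
\[
x_i=z_{i0}\quad(i\in[h]),\qquad x_{ij}=\tfrac12\,(z_{i0}+z_{j0}-z_{ij})\quad(1\leq i<j\leq h)
\]
sends it to the vertex of $\COR(K_h)$ with $x_i=b_i$ and $x_{ij}=b_ib_j$. So $\COR(K_h)$ is a linear image of $\conv(Z)$, and Observation~\ref{obs:zeros} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a graph $M\notin\mathcal C$, and let $\kappa$ be given by Theorem~\ref{thm:gridminor}. Let $G\in\mathcal C$ have $n$ vertices, and put $L\coloneqq\log\xc(\COR(G))$. Since $\COR(G)$ projects onto $[0,1]^n$, each of its extensions has dimension at least $n$, and hence at least $n+1$ facets. So $L\geq\log(n+1)\geq1$.

Let $h\geq0$ be the least integer such that $G_{4h+4,4h+4}$ is not a minor of $G$. As $G$ has no $M$ minor, $\tw(G)<\kappa(4h+4)$. If $h\geq1$, then $G_{4h,2h+1}\preceq G_{4h,4h}\preceq G$, so Theorems~\ref{thm:face} and~\ref{thm:clique} give $L\geq h\log(3/2)\geq h/2$. Thus $h\leq2L$ in all cases, and
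\[
\tw(G)+\log n\leq\kappa(8L+4)+L\leq(12\kappa+1)L .
\]
The theorem follows with $c=1/(12\kappa+1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFHMS19}
P.~Aboulker, S.~Fiorini, T.~Huynh, M.~Macchia, and J.~Seif, \emph{Extension complexity of the correlation polytope}, Oper. Res. Lett. \textbf{47} (2019), no.~1, 47--51. Numbering as in arXiv:1806.00541.

\bibitem{AT15}
D.~Avis and H.~R. Tiwary, \emph{On the extension complexity of combinatorial polytopes}, Math. Program. \textbf{153} (2015), no.~1, 95--115.

\bibitem{DeSimone90}
C.~De Simone, \emph{The cut polytope and the Boolean quadric polytope}, Discrete Math. \textbf{79} (1990), no.~1, 71--75.

\bibitem{DH08}
E.~D. Demaine and M.~Hajiaghayi, \emph{Linearity of grid minors in treewidth with applications through bidimensionality}, Combinatorica \textbf{28} (2008), no.~1, 19--36.

\bibitem{FMPTW15}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de Wolf, \emph{Exponential lower bounds for polytopes in combinatorial optimization}, J. ACM \textbf{62} (2015), no.~2, Art.~17.

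\bibitem{KW15}
V.~Kaibel and S.~Weltge, \emph{A short proof that the extension complexity of the correlation polytope grows exponentially}, Discrete Comput. Geom. \textbf{53} (2015), no.~2, 397--401.

\bibitem{KK12}
K.~Kawarabayashi and Y.~Kobayashi, \emph{Linear min-max relation between the treewidth of $H$-minor-free graphs and its largest grid}, STACS 2012, LIPIcs, vol.~14, 2012, pp.~278--289.

\bibitem{LHZ15}
W.~Lechner, P.~Hauke, and P.~Zoller, \emph{A quantum annealing architecture with all-to-all connectivity from local interactions}, Sci. Adv. \textbf{1} (2015), no.~9, e1500838.

\bibitem{LZL16}
M.~Leib, P.~Zoller, and W.~Lechner, \emph{A transmon quantum annealer: decomposing many-body Ising constraints into pair interactions}, 2016, arXiv:1604.02359.

\bibitem{Lichtenstein82}
D.~Lichtenstein, \emph{Planar formulae and their uses}, SIAM J. Comput. \textbf{11} (1982), no.~2, 329--343.

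\bibitem{RBL16}
A.~Rocchetto, S.~C. Benjamin, and Y.~Li, \emph{Stabilisers as a design tool for new forms of Lechner--Hauke--Zoller annealer}, 2016, arXiv:1603.08554.

\end{thebibliography}

\end{document}
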